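\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\be}{\mathbf e}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{$\cK$-monotonicity and cascade gain for delay-independent
incremental stability of networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider networks of monotone subsystems, each contracting uniformly in its input, coupled through a smooth monotone Lipschitz map. We define the cascade gain as the growth rate of the differential $L_p$ gain of the feedforward unrollings of the network, and show that it does not depend on $p$. If it is below one, the network is incrementally exponentially stable for all external inputs and all constant transmission delays, at a rate inversely proportional to one plus the largest delay. For approximately reachable subsystems, the condition is also necessary for this property. The out-degree and in-degree conditions of Kawano and Forni for monotone couplings are tests of depth one, and both can lose an arbitrarily large factor. The test of depth $k$ determines a nonzero cascade gain with relative error $O(\log k/k)$, and this order cannot be improved in general.
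\end{abstract}

\section{Introduction}
A stable positive linear system with one input and one output has the same gain in every $L_p$ norm, namely its static gain. For this reason, networks of such systems admit exact stability tests based on linear storage functions \cite{HCH:10,Rantzer:15,Briat:13,EPA:17}, and their stability is not affected by constant delays \cite{HC:04}.

Monotone systems \cite{AS:03} are the nonlinear counterpart, as their variational systems are positive. Kawano and Forni \cite[Theorems 4.9 and 4.10]{KF:22} use this fact to give two sufficient conditions for the incremental exponential stability of a monotone network. One combines a linear differential storage with a bound on weighted out-degrees. The other is the dual condition on in-degrees. However, variational systems are time-varying, and their $L_p$ gains do depend on $p$. The two conditions are therefore different, and neither is exact.

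Our goal is to find the exact condition behind these two results. We proceed in two steps. We first unroll the feedback loop into a feedforward array of copies of the open network, and study how the gain of this array grows with its depth. Positivity forces the growth rate, which we call the cascade gain $\Gamma$, to be approached by pulses that reproduce themselves. We then fold the array back onto the network, using either long delays or many replicas.

We assume that the subsystems contract uniformly in their inputs and that the coupling has a nonnegative bounded Jacobian. The contributions are:
(i) a formula for $\Gamma$ in terms of self-reproducing pulses, with an error estimate for tests of finite depth;
(ii) a proof that $\Gamma<1$ is sufficient and, for approximately reachable subsystems, necessary for incremental exponential stability under all inputs and all constant delays, at a rate inversely proportional to one plus the largest delay; and
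(iii) a modular bound on $\Gamma$ for subsystems with scalar input and output, whose threshold is optimal under the same reachability assumption.
For monotone couplings, (ii) has a weaker hypothesis and a stronger conclusion than both network theorems of \cite{KF:22}. The condition is not necessary for the stability of a single delay-free network (Remark~\ref{rem:delay}). We do not treat the variant in \cite{KF:22} that allows some negative coupling gains.

Several lines of work are related. Monotone contraction is studied through separable functions in \cite{KBC:20}, and contraction in the gauge norm of a polyhedral cone is characterized in \cite{JC:22}. These results treat the closed loop as a whole and have no delays. Network small-gain theorems such as \cite{DRW:07} multiply the gains of single subsystems, which can lose an unbounded factor (Section~\ref{sec:ME}). Converse small-gain theorems \cite{Shamma:91,KS:18} construct a destabilizing dynamic uncertainty, whereas here the subsystems and the coupling are fixed. Taking several steps in time to reduce conservatism appears in \cite{GLW:15}.

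The closest ideas come from linear systems. The number $\Gamma$ is a joint spectral radius in the sense of \cite{RS:60}, and (i) is an analog of the Berger--Wang formula for matrices \cite{BW:92}. For linear time-invariant systems, delay-independent stability is characterized by a spectral radius in \cite{CL:95} and by a hierarchy of matrix inequalities in \cite{Bliman:02}. Indexing paths by the number of times they use each delay is the device of \cite{CMS:16} for switched linear difference equations. To our knowledge, no such exact result was available for incremental stability of nonlinear monotone networks.

Section~\ref{sec:ME} presents a motivating example. Section~\ref{sec:CG} introduces the cascade gain. Section~\ref{sec:MN} contains the network theorems, and Section~\ref{sec:Ex} returns to the example. The proofs are collected in the appendix.

\vspace{2mm}
\noindent\textbf{Notation and mathematical preliminaries:}

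Inequalities between vectors and matrices are entrywise. We write $|\cdot|$ for the maximum norm and its induced norm, $\rho(\cdot)$ for the spectral radius, $\one$ for the vector of ones, $\be_\ell$ for the unit vectors, and $1_Q$ for the indicator of a set $Q$. The $L_p$ norm and its induced norm are denoted by $\|\cdot\|_p$, $p\in[1,\infty]$. The \emph{level} of $n\in\bZ^E$ is $\one^\top n$. A matrix is Metzler if its off-diagonal entries are nonnegative.

We use Schur's test: if all row and column integrals of a nonnegative kernel are at most $c$, the associated operator has norm at most $c$ on every $L_p$. We also use that solutions of $C^1$ differential equations with constant delays are differentiable in the initial history, and that the derivative solves the variational equation \cite[Section 2.4]{HV:93}.

\section{Motivating Example: Store and Hold}\label{sec:ME}
Let $R\ge2$ and $\epsilon=1/(4R^2)$. Let $\varphi$ be a smooth function with $\varphi(0)=0$ whose derivative has range $[1,R]$. Consider
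\begin{align}
\Sigma_{\rm s}&:\left\{\begin{array}{l}
\epsilon\dot x_1=u-\varphi(x_1)\\
\epsilon\dot x_2=R(\varphi(x_1)-x_2),
\end{array}\right. & y&=x_2,\label{eq:store}\\
\Sigma_{\rm h}&:\left\{\begin{array}{l}
\dot x_1=R(u-x_1)\\
\dot x_2=\varphi(x_1-x_2),
\end{array}\right. & y&=x_2.\label{eq:hold}
\end{align}
Both systems are monotone with respect to $\bR^2_+$ and have static gain one. The first can store a perturbation and release it as a short peak. The second can catch a short peak and hold it. We show in Section~\ref{sec:Ex} that the worst-case $L_p$ gains of their variational systems satisfy
\begin{align}\label{eq:lower}
g_p(\Sigma_{\rm s})\ge R^{1-1/p}/11,\qquad
g_p(\Sigma_{\rm h})\ge R^{1/p}/11 .
\end{align}

Connect the two systems through
\begin{align}\label{eq:two}
u_{\rm s}=u_{\rm h}=w(y_{\rm s}+y_{\rm h})/2,\qquad w>0.
\end{align}
The out-degree condition of \cite{KF:22} implies $wg_1(\Sigma_{\rm h})\le2$, and the in-degree condition implies $wg_\infty(\Sigma_{\rm s})\le2$; see Appendix~\ref{app:KF}. Both fail for $w>22/R$, whatever cones and weights are chosen. Another exponent helps only in part. The gain matrix in $L_p$ has spectral radius $w(g_p(\Sigma_{\rm s})+g_p(\Sigma_{\rm h}))/2\ge w\sqrt R/11$, so the small-gain test fails for every $p$ once $w\ge11/\sqrt R$.

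Nevertheless, we will see that the network is incrementally exponentially stable for all $w<R/(R+1)$ and all constant delays. This is nearly optimal, since $w=1$ gives a continuum of equilibria. The peaks produced by $\Sigma_{\rm s}$ are too short for $\Sigma_{\rm h}$ to catch. The gains of single subsystems cannot detect this, but the gains of cascades can.

\section{Cascade Gain}\label{sec:CG}

\subsection{Monotonicity and Positive Layers}
Consider subsystems $\dot x_i=f_i(x_i)+B_iu_i$, $y_i=C_ix_i$, $i=1,\dots,N$, which we stack as
\begin{align}\label{eq:open}
\dot x=f(x)+Bu,\qquad y=Cx,\qquad u\in\bR^m.
\end{align}
A \emph{trajectory} is a solution of \eqref{eq:open} for a continuous input. We write $\Phi(t,s)$, $t\ge s$, for the transition matrix of $\dot{\delta x}=\partial f(x(t))\delta x$.

Split the output into $E\ge1$ blocks $y^\ell=C^\ell x$, each transmitted with its own delay $\tau_\ell\ge0$. The network is given by \eqref{eq:open} and
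\begin{align}\label{eq:net}
u(t)=W\big(y^1(t-\tau_1),\dots,y^E(t-\tau_E)\big)+d(t),
\end{align}
where $d$ is a continuous external input. The case $E=1$ describes a common delay. One delay per link is obtained by listing an output several times. The network of \cite{KF:22} is the case $\tau=0$, $d=0$.

The maps $f$ and $W$ are of class $C^2$, and we assume the following.
\begin{itemize}
\item[(A1)] There is a closed convex cone $\cK$ such that $B\bR^m_+\subset\cK$, $C\xi\ge0$ for $\xi\in\cK$, and $\Phi(t,s)\cK\subset\cK$ along every trajectory.
\item[(A2)] There are $\kappa\ge1$ and $\alpha>0$ such that $|\Phi(t,s)|\le\kappa e^{-\alpha(t-s)}$ along every trajectory.
\item[(A3)] The Jacobian $\partial W$ is nonnegative and bounded.
\end{itemize}
Assumption (A1) is the variational form of $\cK$-monotonicity. The cone need not be polyhedral, and our proofs use only the consequence $C\Phi(t,s)B\ge0$. Assumption (A2) has the following standard consequence.

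\begin{lem}\label{lem:traj}
Under (A2), trajectories exist for all forward time, $f$ has a zero $x_e$, and any two trajectories satisfy
\begin{align}
|x(t)-x'(t)|\le{}&\kappa e^{-\alpha(t-s)}|x(s)-x'(s)|\nonumber\\
&+\kappa|B|\int_s^te^{-\alpha(t-t')}|u(t')-u'(t')|\,dt'.\label{eq:ISS}
\end{align}
\end{lem}
\begin{proof}
See Appendix~\ref{app:traj}.
\end{proof}

To unroll the loop, place a copy of \eqref{eq:open} at each $n\in\bZ^E$ and let copy $n$ read its $\ell$th block from copy $n-\be_\ell$. Signals then move from each level to the next. For $E=1$, this is a series connection of copies of the open network.

\begin{defn}\label{def:layer}
Let $(x_n)_{n\in\bZ^E}$ be arbitrary trajectories on a common half-line $[t_0,\infty)$, with outputs $y_n$ and transition matrices $\Phi_n$. The associated \emph{layer} $T$ maps signals $v_n:\bR\to\bR^m$ to
\begin{align}
(Tv)_n(t)=\sum_{\ell=1}^E&\partial_{y^\ell}W\big(y^1_{n-\be_1}(t),\dots,y^E_{n-\be_E}(t)\big)\nonumber\\
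&\times\int_{t_0}^tC^\ell\Phi_{n-\be_\ell}(t,s)Bv_{n-\be_\ell}(s)\,ds\label{eq:layer}
\end{align}
for $t\ge t_0$, and to zero for $t<t_0$. The \emph{gain at depth $k$} is
\begin{align*}
\gamma_{k,p}:=\sup\{\|T_k\cdots T_1\|_p:\ T_1,\dots,T_k\text{ layers}\},
\end{align*}
where signals are regarded as functions on $\{1,\dots,m\}\times\bZ^E\times\bR$.
\end{defn}

Layers are positive linear operators, and the set of layers is invariant under translations in $n$ and $t$. Since $\gamma_{k+k',p}\le\gamma_{k,p}\gamma_{k',p}$, the sequence $\gamma_{k,p}^{1/k}$ converges to its infimum.

\subsection{Positivity and Cycles}
The gains $\gamma_{k,p}$ bound this limit from above. Lower bounds come from pulses that reproduce themselves. We call $i\in\{1,\dots,m\}$ a \emph{port}. A \emph{cell} is a set $Q=\{i\}\times\{n\}\times I$, where $I$ is a compact interval of positive length.

\begin{defn}
A \emph{cycle} of length $k\ge1$ and gain $a>0$ consists of layers $T_1,\dots,T_k$, a cell $Q$, and a translate $Q'=\{i\}\times\{n+n^*\}\times(I+\Delta)$ of $Q$ such that, pointwise,
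\begin{align}\label{eq:cycle}
T_k\cdots T_11_Q\ge a1_{Q'}.
\end{align}
\end{defn}

Draw an edge from port $i$ to port $j$ if some layer has a nonzero kernel from $i$ to $j$. Let $\sigma\le m$ be the number of strongly connected components of this graph.

\begin{thm}[cascade gain]\label{thm:CG}
Assume (A1)--(A3). Let $\Gamma$ be the supremum of $a^{1/k}$ over all cycles, with $\Gamma=0$ if there is none. Then
\begin{align}\label{eq:BW}
\lim_{k\to\infty}\gamma_{k,p}^{1/k}=\Gamma\qquad\text{for every }p\in[1,\infty].
\end{align}
If $\Gamma=0$, then $\gamma_{m,p}=0$. If $\Gamma>0$, there is $c$ such that, for all $k$ and $p$,
\begin{align}\label{eq:poly}
\Gamma^k\le\gamma_{k,p}\le c\,k^{\sigma(E+1)-1}\,\Gamma^k .
\end{align}
\end{thm}
\begin{proof}
See Appendix~\ref{app:CG}.
\end{proof}

We call $\Gamma$ the \emph{cascade gain} of the network. It may depend on how the output is split into blocks, but not on the delays. By \eqref{eq:poly}, $\gamma_{k,p}^{1/k}$ determines a nonzero $\Gamma$ with relative error $O(\log k/k)$. For $m=E=1$, the upper bound reads $ck\Gamma^k$, and this order is attained.

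\begin{prop}[sharpness]\label{prop:sharp}
Let $\dot x=-\varphi(x)+u$, $y=x$, and $W=\varphi$, where $\varphi$ is smooth and $\varphi'$ has range $[1,3]$. Then $\Gamma=1$, and $\gamma_{k,\infty}\ge c'k$ for some $c'>0$ and all $k$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\section{Monotone Nonlinear Networks}\label{sec:MN}

\subsection{Cascade Gain and Incremental Stability}
We study \eqref{eq:open}, \eqref{eq:net} together with its periodic replicas. For $M\ge1$, the network $\cN(M,\tau)$ has one copy of \eqref{eq:open} for each $\nu\in(\bZ/M\bZ)^E$, with
\begin{align*}
u_\nu(t)=W\big(y^1_{\nu-\be_1}(t-\tau_1),\dots,y^E_{\nu-\be_E}(t-\tau_E)\big)+d_\nu(t).
\end{align*}
Thus $\cN(1,\tau)$ is the given network. For $E=1$, $\cN(M,0)$ is a ring of $M$ copies. Let $\bar\tau=\max_\ell\tau_\ell$. Solutions exist for all forward time by \eqref{eq:ISS}, (A3), and Gronwall's inequality.

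\begin{defn}\label{def:IES}
$\cN(M,\tau)$ is \emph{incrementally exponentially stable} (IES) with rate $\mu>0$ and overshoot $c$ if
\begin{align*}
|x(t)-x'(t)|\le ce^{-\mu t}\max_{s\in[-\bar\tau,0]}|x(s)-x'(s)|,\quad t\ge0,
\end{align*}
for every continuous input $d$ and any two solutions with this input and continuous initial histories.
\end{defn}

For necessity we need approximate reachability.
\begin{itemize}
\item[(R)] The states of \eqref{eq:open} that can be reached from $x_e$ are dense.
\end{itemize}
This holds if it holds for each subsystem, because a subsystem can wait at its equilibrium. The next theorem is our main result.

\begin{thm}[network incremental stability]\label{thm:main}
Assume (A1)--(A3), and consider the following statements.
\begin{itemize}
\item[(i)] $\Gamma<1$.
\item[(ii)] $\gamma_{k,p}<1$ for some $k\ge1$ and some $p\in[1,\infty]$.
\item[(iii)] There is $\lambda>0$ such that every $\cN(M,\tau)$ is IES with rate $\lambda/(1+\bar\tau)$ and an overshoot that depends on $\tau$ but not on $M$.
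\item[(iv)] There is $\lambda>0$ such that the given network $\cN(1,\tau)$ is IES with rate $\lambda/(1+\bar\tau)$ for every $\tau\ge0$.
\item[(v)] There is $\lambda>0$ such that every delay-free replica $\cN(M,0)$ is IES with rate $\lambda$.
\end{itemize}
Then (i) and (ii) are equivalent, and they imply (iii), (iv), and (v). Under (R), all five statements are equivalent.

Furthermore, suppose that (R) holds and $\Gamma>1$. Then some $\cN(1,\tau)$ and some $\cN(M,0)$ have, for a periodic input, a periodic solution whose variational system has an exponentially growing solution. In particular, these networks are not IES.
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The value of $\Gamma$ also gives the convergence rate for long delays. The scaling $1/\tau$ is familiar from linear time-invariant equations \cite{LWY:11}.

\begin{cor}[long delays]\label{cor:rate}
Assume (A1)--(A3), (R), $E=1$, and $0<\Gamma<1$. Let $\mu(\tau)$ be the supremum of the rates with which $\cN(1,\tau)$ is IES. Then $\tau\mu(\tau)\to\log(1/\Gamma)$ as $\tau\to\infty$.
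\end{cor}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

\begin{rem}\label{rem:delay}
In contrast to positive linear systems, stability at $\tau=0$ does not imply stability for all delays. Take $\dot x=-x+u$ and $y=x$ in $\bR^2$, with $E=1$. Let $A=\frac32\be_1\be_2^\top$ and
\begin{align*}
W(y)=\big(\tfrac1{20}\one\one^\top+\chi(y)A+(1-\chi(y))A^\top\big)y.
\end{align*}
Here $\chi$ is smooth, has range $[0,1]$, and satisfies $|y_i\partial_{y_j}\chi|\le1/30$. A slowly varying function of $\log(1+y^\top y)$ will do. Then
\begin{align*}
0\le\partial W-\chi A-(1-\chi)A^\top\le\tfrac1{10}\one\one^\top .
\end{align*}
The eigenvalues of the symmetric part of $\partial W$ are at most $3/4+1/5<1$, so $\cN(1,0)$ is IES. On the other hand, alternate layers that rest at points with $\chi=1$ and $\chi=0$. This gives $\gamma_{2k,\infty}\ge|(AA^\top)^k|=(3/2)^{2k}$. Hence $\Gamma\ge3/2$, and some constant delay destroys incremental stability.
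\end{rem}

\subsection{Cascade Gain and (Differential) Dissipativity}
We now recover the network theorems of \cite{KF:22}. In stacked form, they assume $\partial W\ge0$ and block-diagonal matrices $K$, $P(x)$, $G$, $H$ such that $K$ has full column rank, $P(x)$ is Metzler, and
\begin{align}\label{eq:emb}
\begin{gathered}
K\partial f(x)=P(x)K,\\
G=KB\ge0,\qquad C=HK,\qquad H\ge0.
\end{gathered}
\end{align}
They further ask for $\lambda>0$, $v>0$, $r$, and $q$ that satisfy, everywhere, either the out-degree conditions
\begin{align}\label{eq:out}
\begin{gathered}
v^\top P+q^\top H\le-\lambda v^\top,\\
v^\top G\le r^\top,\qquad r^\top\partial W\le q^\top,
\end{gathered}
\end{align}
or the in-degree conditions
\begin{align}\label{eq:in}
Pv+Gq\le-\lambda v,\quad Hv\le r,\quad \partial W\,r\le q.
\end{align}

\begin{thm}[out-degree and in-degree]\label{thm:KF}
Suppose that $\partial W\ge0$, that \eqref{eq:emb} holds, and that \eqref{eq:out} or \eqref{eq:in} holds. Discard the inputs and outputs that correspond to zero columns of $B$ and zero rows of $C$. Then (A1)--(A3) hold, and $\Gamma<1$ for every partition of $y$ into blocks.
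\end{thm}
\begin{proof}
See Appendix~\ref{app:KF}.
\end{proof}

After a rescaling of the ports, \eqref{eq:out} certifies $\gamma_{1,1}<1$ and \eqref{eq:in} certifies $\gamma_{1,\infty}<1$. By \eqref{eq:BW}, they belong to the first level of two hierarchies that have the same limit.

\subsection{Cascade Gain and Modularity}
For scalar inputs and outputs, the roles of the subsystems and of the coupling can be separated. Let $\cL$ be a finite set of such subsystems satisfying (A1) and (A2). Each member and each trajectory on a half-line $[t_0,\infty)$ define an operator $(\Psi v)(t)=\int_{t_0}^tC_i\Phi_i(t,s)B_iv(s)\,ds$, extended by zero for $t<t_0$. Set
\begin{align*}
\Gamma_\cL:=\lim_{k\to\infty}\ \sup\|\Psi_k\cdots\Psi_1\|_p^{1/k}.
\end{align*}
The proof of Theorem~\ref{thm:CG} applies to these operators, with one port and no lattice. Thus $\Gamma_\cL$ does not depend on $p$ and is the supremum of $a^{1/k}$ over their cycles. It does not involve the coupling or the size of the network.

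\begin{thm}[modular condition]\label{thm:mod}
Let $\cL$ be as above and let $w>0$.
\begin{itemize}
\item[(i)] Consider any network of copies of members of $\cL$ such that $0\le\partial W\le\bar W$ for a constant matrix with $\rho(\bar W)\le w$. Then $\Gamma\le w\Gamma_\cL$, even with one delay per link. If $w\Gamma_\cL<1$, the network is IES for all constant link delays.
\item[(ii)] If $w\Gamma_\cL>1$ and the members of $\cL$ satisfy (R), then some delay-free ring $u_i=wy_{i-1}+d_i$ of copies of members of $\cL$ is not IES.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix~\ref{app:mod}.
\end{proof}

The coupling matrix of the ring has spectral radius $w$. So, under (R), the threshold $1/\Gamma_\cL$ is optimal, and rings are the worst case.

\section{Example: Store and Hold Networks}\label{sec:Ex}
The variational systems of \eqref{eq:store} and \eqref{eq:hold} are
\begin{align*}
\epsilon\dot{\delta x}_1&=\delta u-b\,\delta x_1,&
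\epsilon\dot{\delta x}_2&=R(b\,\delta x_1-\delta x_2),\\
\dot{\delta x}_1&=R(\delta u-\delta x_1),&
\dot{\delta x}_2&=b\,(\delta x_1-\delta x_2),
\end{align*}
respectively, where $b(t)\in[1,R]$ is the value of $\varphi'$. Both state matrices are bounded, Metzler, and triangular, with diagonal entries at most $-1$. Hence (A1) and (A2) hold.

We first prove \eqref{eq:lower}. In both systems, the input can make the argument of $\varphi$ follow any $C^1$ curve. Therefore $b$ can approximate in $L_1$ any switch between $1$ and $R$.

For $\Sigma_{\rm s}$, rescale time so that $\epsilon=1$, which leaves the gains unchanged. Take $\delta u=1_{[0,1]}$, with $b=1$ on $[0,1]$ and $b=R$ afterwards. With $s=R(t-1)$, we get $\delta y\ge R(1-e^{-1})se^{-s}$. This exceeds $R/11$ for $s\in[1,2]$, which is a time interval of length $1/R$.

For $\Sigma_{\rm h}$, take $\delta u=1_{[0,1/R]}$, with $b=R$ on $[0,1/R]$ and $b=1$ afterwards. Then $\delta y(1/R)=1-2/e$, and $\delta y\ge(1-2/e)/e>1/11$ for one further unit of time. This proves \eqref{eq:lower}.

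Next, we bound $\Gamma_\cL$ for $\cL=\{\Sigma_{\rm s},\Sigma_{\rm h}\}$. Let $\Lambda$ and $\Lambda'$ be the causal convolutions with $Re^{-Rt}$ and $2e^{-t/(2\epsilon)}$. Let $\delta u\ge0$ and $\delta x(t_0)=0$. For $\Sigma_{\rm h}$ we have $\delta x_1\le\Lambda\delta u$ and $\delta x_2\le\sup\delta x_1$, so $\|\Lambda\delta y\|_\infty\le\|\Lambda\delta u\|_\infty$.

For $\Sigma_{\rm s}$, we may set $\delta u=0$ before $t_0$. Let $z=\epsilon\delta x_1+\epsilon\delta x_2/R$ and $V=z+\epsilon\delta x_1$. Then
\begin{align*}
\dot z=\delta u-\delta y,\qquad \dot V\le2\delta u-V/(2\epsilon).
\end{align*}
Hence $0\le z\le\Lambda'\delta u$, and
\begin{align*}
\Lambda\delta y=\Lambda\delta u-Rz+R\Lambda z\le\Lambda\delta u+R\Lambda'\Lambda\delta u .
\end{align*}
Since $R\|\Lambda'\|_\infty=4\epsilon R=1/R$, both systems satisfy
\begin{align*}
\|\Lambda\delta y\|_\infty\le(1+1/R)\|\Lambda\delta u\|_\infty .
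\end{align*}
The functional $\|\Lambda\,\cdot\,\|_\infty$ is translation invariant and monotone on nonnegative signals. So every cycle has $a\le(1+1/R)^k$, and $\Gamma_\cL\le1+1/R$.

By Theorem~\ref{thm:mod}, every network of these subsystems with $0\le\partial W\le\bar W$ and $\rho(\bar W)<R/(R+1)$ is IES, for any size and any constant link delays. For \eqref{eq:two}, the certified range of $w$ is larger than that of \cite{KF:22} by a factor of at least $R^2/(22(R+1))$.

\section{Conclusion}
For uniformly contracting monotone subsystems and monotone Lipschitz couplings, the out-degree and in-degree conditions are two special ways of certifying $\Gamma<1$. Under approximate reachability, this inequality characterizes incremental exponential stability for all inputs and all constant delays, at a rate of order $1/(1+\bar\tau)$. It also characterizes the stability of all delay-free periodic replicas at a common rate.

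Exactness has a computational cost. The conditions of \cite{KF:22} are linear, while $\gamma_{k,p}$ is a worst-case gain over the trajectories of a nonlinear cascade. We have bounded the depth that is needed, but we have not given an efficient algorithm for these gains. A systematic search for filtered norms, such as the one in Section~\ref{sec:Ex}, and their use in feedback design are left for future work.

\appendices

\section{Proof of Lemma \ref{lem:traj}}\label{app:traj}
For $u=0$, the velocity $\dot x$ solves the variational equation, so $|\dot x(t)|\le\kappa e^{-\alpha t}|\dot x(0)|$. The solution therefore exists for all $t\ge0$ and converges to a zero $x_e$ of $f$.

Fix a compact time interval, an initial state $x_0$, and an input $u$. For $\theta\in[0,1]$, let $x^\theta$ start at $x_e+\theta(x_0-x_e)$ with input $\theta u$. Let $\theta^*$ be the supremum of those $\theta'$ such that $x^\theta$ exists on the whole interval for all $\theta\le\theta'$. For $\theta<\theta^*$, (A2) and variation of constants bound $\partial_\theta x^\theta$ uniformly, so these solutions stay in a fixed ball. By continuous dependence, so does $x^{\theta^*}$, which thus exists on the whole interval. Existence is an open condition in $\theta$, so $\theta^*=1$.

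Finally, \eqref{eq:ISS} follows by integrating the variation of constants formula along the segment between the two initial states and the two inputs. \hfill$\square$

\section{Proof of Theorem \ref{thm:CG}}\label{app:CG}
By (A1)--(A3), there is $\beta>0$ such that the scalar kernel of any layer lies between $0$ and $\beta e^{-\alpha(t-s)}$. Hence the kernel of a product of $k$ layers is at most
\begin{align}\label{eq:crude}
\beta\frac{(\beta mE(t-s))^{k-1}}{(k-1)!}e^{-\alpha(t-s)}
\le\beta_1^ke^{-\alpha(t-s)/2},
\end{align}
where $\beta_1=\max\{\beta,2\beta mE/\alpha\}$. It vanishes unless $t\ge s$ and the lattice displacement is a nonnegative vector of level $k$. There are at most $(k+1)^{E-1}$ such displacements.

\emph{(lower bound)} Composing $j$ translates of a cycle gives $\gamma_{jk,p}\ge a^j$. So the limit in \eqref{eq:BW} is at least $\Gamma$. Since the limit is an infimum, $\gamma_{k,p}\ge\Gamma^k$ for all $k$. In particular, $\Gamma$ is finite.

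\emph{(upper bound)} Fix $\bar\Gamma>0$ with $\bar\Gamma\ge\Gamma$. The constants $c_0,c_1,\dots$ below do not depend on $k$, $p$, or the layers.

The kernel of a layer is continuous on $t_0\le s\le t$. So there are $h>0$ and $c_0>0$ such that, for each edge of the port graph, some layer has kernel at least $c_0$ between two cells of length $h$ at the corresponding ports. We can translate such layers so that consecutive cells coincide. This gives $c_1>0$ with the following property. If there is a path of positive length from port $j$ to port $i$, then for every cell $Q'$ of length $h$ at $j$, some product $\Pi'$ of $k'$ layers, $1\le k'\le m$, has kernel at least $c_1$ from $Q'$ to a cell $Q''$ of length $h$ at $i$.

Now let $\Pi$ be any product of $k\ge1$ layers, and let $Q$ be any cell of length $h$ at $i$. Then
\begin{align*}
\Pi'\Pi1_Q\ge c_1\Big(\int_{Q'}\Pi1_Q\Big)1_{Q''}.
\end{align*}
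If the integral is positive, this is a cycle of length $k+k'$. Therefore
\begin{align}\label{eq:cell}
\int_{Q'}\Pi1_Q\le\bar\Gamma^{k+k'}/c_1\le c_2\bar\Gamma^k .
\end{align}

Write each layer as $T=D+U$, where $D$ keeps the entries between ports of the same strongly connected component. Since $0\le D\le T$, products of $k\ge1$ factors of type $D$ satisfy \eqref{eq:cell} for \emph{all} pairs of cells of length $h$. Indeed, such a product vanishes from $i$ to $j$ unless there is a path of positive length from $j$ to $i$.

Consider the kernel of $D_k\cdots D_1$ for $k\ge3$. Partition the two intermediate variables next to $D_1$ and $D_k$ into cells of length $h$. On each cell, bound the kernels of $D_1$ and $D_k$ by their suprema. By exponential decay, these suprema have a uniformly bounded sum over the cells. Applying \eqref{eq:cell} to $D_{k-1}\cdots D_2$ shows that the kernel of $D_k\cdots D_1$ is at most $c_3\bar\Gamma^k$ pointwise. By \eqref{eq:crude}, we may choose $c_3$ so that this also holds for $k=1,2$.

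Choose $L>0$ with $\beta_1e^{-\alpha L/2}\le\bar\Gamma$. Use the pointwise bound for $t-s\le Lk$, and \eqref{eq:crude} for $t-s>Lk$. All row and column integrals of the kernel are then at most $m(k+1)^{E-1}(c_3Lk+2/\alpha)\bar\Gamma^k$. Schur's test gives
\begin{align*}
\|D_k\cdots D_1\|_p\le c_4(k+1)^E\bar\Gamma^k,\qquad k\ge0.
\end{align*}

Finally, expand $(D_k+U_k)\cdots(D_1+U_1)$. A factor of type $U$ leaves a component, which cannot be entered again. So a nonzero term has at most $\sigma-1$ such factors, each of uniformly bounded norm, and at most $\sigma$ runs of factors of type $D$. There are at most $(k+1)^{\sigma-1}$ such terms. Hence
\begin{align*}
\gamma_{k,p}\le c_5(k+1)^{\sigma-1+\sigma E}\,\bar\Gamma^k .
\end{align*}
If $\Gamma>0$, the choice $\bar\Gamma=\Gamma$ proves \eqref{eq:poly} and \eqref{eq:BW}. If $\Gamma=0$, the port graph has no closed path, since the corresponding $\Pi'$ would be a cycle. Then every product of $m$ layers vanishes. \hfill$\square$

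\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}
With $t_0=0$, a product of $j+1$ layers maps $v$ to $b_jz_j$, where $z(0)=0$, $b_j=\varphi'(x_j)$, and
\begin{align*}
\dot z_0=-b_0z_0+v,\qquad \dot z_j=b_{j-1}z_{j-1}-b_jz_j .
\end{align*}
Each layer preserves the integral of a nonnegative signal supported in its half-line. So $\gamma_{k,1}=1$ and $\Gamma=1$. Also $\gamma_{1,\infty}\le3$.

Take $b_j(t)=3$ for $j<2t$ and $b_j(t)=1$ otherwise. Each $x_j$ can follow any $C^1$ curve, so these slopes can be approximated in $L_1$. Take $v=1_{[0,s]}$. Then $\gamma_{j+1,\infty}\ge\sup_tz_j(t)$. Moreover, $\sum_jz_j\le s$, with equality for $t\ge s$.

Let $\psi_j=e^{|j-2t|/2}$ and $V=\sum_j\psi_jz_j$. The series converges because $z_j\le s(3t)^j/j!$. For almost all $t$,
\begin{align*}
\dot V=e^tv+\sum\nolimits_j\big[b_j(\psi_{j+1}-\psi_j)+\dot\psi_j\big]z_j .
\end{align*}
The bracket equals $(e^{1/2}-2)\psi_j$ for $j>2t$ and $(3e^{-1/2}-2)\psi_j$ for $j<2t-1$. Both are at most $-\psi_j/6$. For $2t-1<j<2t$, it equals $3\psi_{j+1}-2\psi_j\le5-\psi_j/6$. Thus $\dot V\le-V/6+5s+e^tv$, which gives $V(7s)\le31s$.

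At time $7s$, the indices with $\psi_j<62$ therefore carry mass at least $s/2$. They satisfy $|j-14s|<8.3$, so there are at most $17$ of them, and one has $z_j\ge s/34$. Choose $s=(k+8)/14$, so that $k\le j+1\le k+18$. Then $s/34\le\gamma_{j+1,\infty}\le3^{18}\gamma_{k,\infty}$. \hfill$\square$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Theorem~\ref{thm:CG} shows that (i) and (ii) are equivalent. Clearly, (iii) implies (iv) and (v).

Both remaining parts use the same change of variables. The \emph{lift} of a signal $(v_\nu)$ of $\cN(M,\tau)$ is
\begin{align*}
\hat v_n(t):=v_{n\bmod M}(t+\tau^\top n),\qquad n\in\bZ^E .
\end{align*}
Lifting removes the delays. Wherever the signals are defined, the coupling becomes
\begin{align}\label{eq:lift}
\hat u_n(t)=W\big(\hat y^1_{n-\be_1}(t),\dots,\hat y^E_{n-\be_E}(t)\big)+\hat d_n(t).
\end{align}

\emph{(sufficiency)} Assume (i). By \eqref{eq:BW}, there are $k$ and $\theta$ with $\gamma_{k,\infty}<\theta<1$. Let $S\ge1$, to be chosen below, and let $\Theta=k(S+\bar\tau)$. Consider a solution of $\cN(M,\tau)$ and a variational solution along it with $\delta d=0$. Fix $t\ge\Theta$, and let $\bar u$ and $\bar x$ be the maxima of $|\delta u|$ and $|\delta x|$ over $[t-\Theta,t]$.

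We estimate $\delta u_\nu(t)$. By relabeling the copies, we may take $\nu=0$. For $n\le0$ of level at least $-k$, the lift $\hat x_n$ is a trajectory on $[t-kS,\infty)$. Place the equilibrium $x_e$ at all other lattice points, and let $T$ be the resulting layer. Let $T_S$ be obtained from $T$ by setting the kernel to zero when the time difference exceeds $S$.

Let $n\le0$ have level $-j$ with $0\le j<k$, and let $s\in[t-jS,t]$. Differentiating \eqref{eq:lift} and using variation of constants on $[s-S,s]$ gives
\begin{align*}
\big|\widehat{\delta u}_n(s)-(T_S\widehat{\delta u})_n(s)\big|\le ce^{-\alpha S}\bar x,
\end{align*}
where $c$ depends only on $\kappa$, $C$, and the bound on $\partial W$. Apply this $k$ times, starting from $n=0$ and $s=t$. Since $0\le T_S\le T$, we obtain
\begin{align*}
|\delta u(t)|\le\gamma_{k,\infty}\bar u+c'e^{-\alpha S}\bar x,
\end{align*}
with $c'=c(1+\gamma_{1,\infty}+\dots+\gamma_{k-1,\infty})$. Variation of constants also gives
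\begin{align*}
|\delta x(t)|\le\kappa e^{-\alpha S}\bar x+\kappa|B|\bar u/\alpha .
\end{align*}
Choose $\eta>0$ with $\eta\kappa|B|/\alpha\le\theta/2$. Then choose $S$ with $\kappa e^{-\alpha S}\le\theta/2$ and $c'e^{-\alpha S}\le\eta(\theta-\gamma_{k,\infty})$. These choices do not depend on $M$, $\tau$, or the solution. The function $V=\max\{|\delta u|,\eta|\delta x|\}$ satisfies
\begin{align*}
V(t)\le\theta\max_{[t-\Theta,t]}V,\qquad t\ge\Theta .
\end{align*}
So its maximum over $[j\Theta,(j+1)\Theta]$ is at most $\theta^j$ times its maximum over $[0,\Theta]$. By (A2), (A3), and Gronwall's inequality, the latter is at most a constant times $\max_{[-\bar\tau,0]}|\delta x|$. This constant depends on $\Theta$, but not on $M$ or the solution. Integrating along the segment between two initial histories shows that $\cN(M,\tau)$ is IES with rate
\begin{align}\label{eq:rate}
\frac{\log(1/\theta)}{k(S+\bar\tau)}.
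\end{align}
This proves (iii) with $\lambda=\log(1/\theta)/(kS)$.

\emph{(necessity)} Assume (R). The argument has four steps.

\emph{Step 1: replaying trajectories.}
Let $(z_n)_{n\in F}$ be finitely many trajectories on compact intervals $J_n$, and let $\varepsilon>0$. A \emph{schedule} is a set of pairs $(n,s)\in F\times\bR$, where $s$ is called the offset. We claim that there is $D$ with the following property. If a schedule is periodic in $s$ and the offsets of distinct pairs differ by at least $D$, then there is a trajectory $x$ on $\bR$, with the same period, such that
\begin{align}\label{eq:replay}
|x(t+s)-z_n(t)|\le\varepsilon,\qquad t\in J_n,
\end{align}
for all scheduled pairs $(n,s)$.

By (R), we can steer $x_e$ close to the initial state of $z_n$ and then apply the input of $z_n$. Approximate the resulting input in $L_1$ by a continuous input $u^n$ of compact support. By \eqref{eq:ISS}, we can arrange that its response $x^n$ from $x_e$ is within $\varepsilon/2$ of $z_n$ on $J_n$. Let $[-D_0,D_0]$ contain all $J_n$ and all supports, and let $u_{\max}$ bound all $|u^n|$.

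For $D>2D_0$, apply the sum of the inputs $u^n(\cdot-s)$ over the schedule. This input is periodic and bounded by $u_{\max}$. By \eqref{eq:ISS}, a power of the period map is a contraction. So there is a periodic trajectory $x$, and $|x-x_e|\le\kappa|B|u_{\max}/\alpha$. On $[s-D+D_0,s+D_0]$, it has the same input as $x^n(\cdot-s)$, which starts this interval at $x_e$. Their distance on $s+J_n$ is thus at most $\kappa^2|B|u_{\max}e^{-\alpha(D-2D_0)}/\alpha$. This proves \eqref{eq:replay} for large $D$.

\emph{Step 2: localizing a cycle.}
Take a cycle \eqref{eq:cycle} with $Q=\{i\}\times\{0\}\times I$, and let $0<a'<a$. Then $n^*\ge0$ has level $k$. Let $Q_j$ be the translate of $Q$ by $(jn^*,j\Delta)$. The left side of \eqref{eq:cycle} vanishes for $t\le\min I$, so $\Delta>0$. Repeating the cycle $j$ times and using \eqref{eq:crude} gives $a^j\le(\beta mE(j\Delta+|I|))^{jk}/(jk)!$. Letting $j\to\infty$ yields
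\begin{align}\label{eq:speed}
\Delta\ge\frac{k\,a^{1/k}}{e\beta mE}.
\end{align}

Let $F$ be the finite set of points $n\ge-\one$ with level in $\{0,\dots,k-1\}$. For $n\in F$ of level $j$, let $z_n$ be the trajectory that $T_{j+1}$ places at $n$. Let $J_n$ run from the initial time of $T_{j+1}$ to $\max I+\Delta$. By \eqref{eq:layer}, the left side of \eqref{eq:cycle} on $Q_1$ depends only on these pieces of trajectories.

On compact intervals, the kernels depend continuously on the trajectories in the uniform norm. Moreover, decreasing the initial time of a layer only adds nonnegative terms. So there is $\varepsilon>0$ with the following property. If $(\hat x_n)$ are trajectories on $\bR$ and
\begin{align}\label{eq:close}
|\hat x_{n+jn^*}(t+j\Delta)-z_n(t)|\le\varepsilon
\end{align}
for all $n\in F$, $j\in\bZ$, and $t\in J_n$, then the operator $T$ defined from them by \eqref{eq:layer}, with $t_0=-\infty$, satisfies
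\begin{align}\label{eq:step}
T^k1_{Q_j}\ge a'1_{Q_{j+1}},\qquad j\in\bZ .
\end{align}

\emph{Step 3: folding the cycle onto a network.}
Let $t^*=\tau^\top n^*+\Delta$. For each $(n,j)\in F\times\bZ$, schedule $z_n$ on the copy $(n+jn^*)\bmod M$ with offset $\tau^\top n+jt^*$. The schedule of each copy has period $Mt^*$. For distinct pairs $(n,j)$ and $(n',j')$, the vector
\begin{align*}
\xi=n-n'+(j-j')n^*
\end{align*}
is nonzero, as one sees by comparing levels. The two offsets differ by $\tau^\top\xi+(j-j')\Delta$. We obtain the separation $D$ of Step 1 in either of two ways.

(a) Let $M=1$ and $\tau=L\tau^0$, where $\tau^0\in[1,2]^E$ has rationally independent entries. If $|j-j'|$ is large, then $\tau^{0\top}\xi$ has the sign of $j-j'$ and modulus at least one. The offsets then differ by at least $L$. The remaining cases involve finitely many values of $\xi$ and $j-j'$, and $\tau^{0\top}\xi\ne0$ for each. So the separation holds for all large $L$.

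(b) Let $\tau=0$. If the two pairs use the same copy, then $\xi\in M\bZ^E\setminus\{0\}$. Hence $k|j-j'|\ge M-\operatorname{diam}F$. Since $\Delta>0$, the separation holds for all large $M$.

In both cases, Step 1 provides periodic trajectories $x_\nu$ with periodic inputs $u_\nu$, and their lift satisfies \eqref{eq:close}. Define $d_\nu$ as $u_\nu$ minus the coupling term. Then $d$ is continuous and periodic, and $(x_\nu)$ is a solution of $\cN(M,\tau)$.

Along this solution, consider the variational system started from zero before $\min I$. Let it be driven by $\delta d_0=1_I\be_i$, with $\delta d_\nu=0$ for $\nu\ne0$. The signal $\delta u$ solves a Volterra equation with nonnegative bounded kernel and nonnegative forcing, so $\delta u\ge0$. By \eqref{eq:lift}, its lift satisfies $\widehat{\delta u}=T\widehat{\delta u}+\widehat{\delta d}$, where $\widehat{\delta d}\ge1_{Q_0}$. With \eqref{eq:step}, this gives
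\begin{align*}
\widehat{\delta u}\ge T^{jk}1_{Q_0}\ge(a')^j1_{Q_j},\qquad j\ge0.
\end{align*}
Thus $|\delta u(t)|\ge(a')^j$ for $t\in I+jt^*$.

After $\max I$, the variational solution is unforced, and $|\delta u(t)|$ is at most a constant times $\max_{[t-\bar\tau,t]}|\delta x|$. If the network is IES with rate $\mu$, every unforced variational solution decays at this rate. Therefore
\begin{align}\label{eq:upper}
\mu\le\frac{\log(1/a')}{\tau^\top n^*+\Delta}.
\end{align}

\emph{Step 4: conclusion.}
If $\Gamma>1$, choose a cycle with $a>1$ and take $a'>1$. Step 3 gives an exponentially growing variational solution in both cases (a) and (b). This proves the last claim of the theorem.

Now suppose only that $\Gamma\ge1$, and let $\zeta\in(0,1)$. Choose a cycle with $a>e^{-\zeta k}$ and take $a'=e^{-\zeta k}$. In case (a) with $L\ge1$, we have $t^*\ge kL$ and $1+\bar\tau\le3L$. So \eqref{eq:upper} gives $\mu(1+\bar\tau)\le3\zeta$. In case (b), \eqref{eq:upper} and \eqref{eq:speed} give $\mu\le e^2\beta mE\zeta$. Since $\zeta$ is arbitrary, neither (iv) nor (v) can hold. \hfill$\square$

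\section{Proof of Corollary \ref{cor:rate}}\label{app:rate}
By \eqref{eq:rate}, $\liminf\tau\mu(\tau)\ge\log(1/\theta)/k$ whenever $\gamma_{k,\infty}<\theta<1$. By \eqref{eq:upper} in case (a) with $\tau^0=1$, $\limsup\tau\mu(\tau)\le\log(1/a')/k$ whenever there is a cycle of length $k$ and gain $a>a'$. By Theorem~\ref{thm:CG}, both bounds can be made arbitrarily close to $\log(1/\Gamma)$. \hfill$\square$

\section{Proof of Theorem \ref{thm:KF}}\label{app:KF}
By \cite[Theorem 4.3]{KF:22}, \eqref{eq:emb} gives (A1) for $\cK=\{\xi:K\xi\ge0\}$. In both \eqref{eq:out} and \eqref{eq:in} we have $r\ge0$ and $q\ge0$. Let $[\cdot]$ denote the entrywise absolute value, and let $z=[K\delta x]$. Since $P$ is Metzler, the upper right derivative satisfies
\begin{align*}
D^+z\le Pz+G[\delta u],\qquad\text{and}\qquad[\delta y]\le Hz .
\end{align*}

\emph{(out-degree)} From \eqref{eq:out},
\begin{align*}
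D^+v^\top z\le-\lambda v^\top z-q^\top[\delta y]+r^\top[\delta u].
\end{align*}
For $\delta u=0$, this gives (A2), since $K$ has full column rank. The inequality also holds for each subsystem, and so bounds the $L_1$ gain of a scalar subsystem by $r_i/q_i$. This is the bound used in Section~\ref{sec:ME}.

As $B$ has no zero column, $r>0$. Then $r^\top\partial W\le q^\top$ gives (A3). Choose $\varepsilon>0$ with $\varepsilon q^\top H\le\lambda v^\top$. From a zero initial variation, we get $(1+\varepsilon)\int q^\top[\delta y]\le\int r^\top[\delta u]$. Let $\delta y_n$ be the response of copy $n$ to $\delta u_n$. Every layer then satisfies
\begin{align*}
\sum_n\int r^\top[(T\delta u)_n]&\le\sum_n\int q^\top[\delta y_n]\\
&\le\frac1{1+\varepsilon}\sum_n\int r^\top[\delta u_n].
\end{align*}
This norm is equivalent to the $L_1$ norm, so $\Gamma\le1/(1+\varepsilon)$.

\emph{(in-degree)} Let $V=\max_jz_j/v_j$. At a maximizing index $j$, we have $(Pz)_j\le V(Pv)_j$. For $\delta u=0$, \eqref{eq:in} gives $D^+V\le-\lambda V$, hence (A2).

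Choose $\varepsilon>0$ and $\bar q>q$ with $Pv+(1+\varepsilon)G\bar q<0$. If $[\delta u]\le(1+\varepsilon)\bar q$, then $D^+V<0$ whenever $V\ge1$. From a zero initial variation, we get $V\le1$ and $[\delta y]\le Hv\le r$. In particular, the $L_\infty$ gain of a scalar subsystem is at most $r_i/q_i$.

As $C$ has no zero row, $r>0$. Then $\partial W\,r\le q$ gives (A3). Finally, if $[\delta u_n]\le\bar q$ for all $n$, then $[(T\delta u)_n]\le\bar q/(1+\varepsilon)$ for all $n$. Hence $\Gamma\le1/(1+\varepsilon)$. \hfill$\square$

\section{Proof of Theorem \ref{thm:mod}}\label{app:mod}
(i) By positivity, replacing the derivative along each link by its bound $\bar W_{ij}$ can only increase the kernel of a layer. Expand a product of $k$ such operators over the walks $i_0\to\dots\to i_k$ among the subsystems. A walk fixes the lattice displacement at each step. At each starting point of the lattice, it contributes a cascade $\Psi_k\cdots\Psi_1$ multiplied by $\bar W_{i_ki_{k-1}}\cdots\bar W_{i_1i_0}$. Therefore
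\begin{align*}
\gamma_{k,1}\le(\one^\top\bar W^k\one)\,\sup\|\Psi_k\cdots\Psi_1\|_1 .
\end{align*}
Taking $k$th roots gives $\Gamma\le\rho(\bar W)\Gamma_\cL$. Stability follows from Theorem~\ref{thm:main}.

(ii) Choose a cycle $\Psi_k\cdots\Psi_11_I\ge a1_{I+\Delta}$ with $w^ka>1$. Form the ring of the $k$ corresponding subsystems with weight $w$, and take $E=1$. Let $T_j$ be the layer in which, at every lattice point, subsystem $j$ follows the trajectory of $\Psi_j$ and the others rest. Then $T_1,\dots,T_k$ form a cycle of gain $w^ka$, so this ring has $\Gamma>1$. By Theorem~\ref{thm:main}, one of its replicas $\cN(M,0)$ is not IES. In this replica, each subsystem has exactly one predecessor and one successor. It is thus a disjoint union of rings with weight $w$, and one of them is not IES. \hfill$\square$

\end{document}
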